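# Global Convergence of Gradient Descent on Residual Transformers of Nearly Linear Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Zhou, Jiang and Zhu gave a linear convergence rate for gradient descent on a single-layer, single-head residual Transformer whose initial loss is sufficiently small. We remove the condition on the initial loss and allow any depth, several heads, causal masking and normalization. From Gaussian initialization, with all weight matrices trained, gradient descent fits arbitrary bounded labels on $n$ tokens at a linear rate. For one ReLU block, or a final ReLU block above smooth blocks of fixed size, the last feedforward layer needs only width $n$, up to factors polynomial in $\log n$ and the other problem parameters. The linear dependence on $n$ is optimal. Quadratic width suffices when every block uses ReLU. With random embeddings, our data condition holds for every collection of distinct token sequences. The proof shows that residual connections keep token representations apart at every depth. When these connections are removed, initializations covered by our theorem can need a number of steps doubly exponential in the depth.

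**Index Terms.** Transformer, residual connections, global convergence, overparameterization, rank collapse.

## I. Introduction

Transformers [1] combine softmax attention, feedforward networks and residual connections. Their training loss is nonconvex, yet gradient methods minimize it from a random start. It is natural to ask how large the model must be for this to be provable.

For feedforward networks, global convergence is known at polynomial width [3], and one wide layer is enough [4], [5]. The linear widths in [4], [5] require specially scaled initial weights. For Transformers, Wu et al. [6] treat a shallow encoder with scalar output and no residual connections, under distributional assumptions on the data. With LeCun or He initialization and the usual attention scaling, they need width cubic in the sample size. Their smaller bounds use a scaling under which attention degenerates to averaging. Song et al. [7] analyze one attention layer from a small loss or an unbalanced start. Arda et al. [8] obtain logarithmic width for projected gradient descent, with a sublinear rate, a width-dependent error and targets in a kernel class. For deep models, Barboni et al. [9] prove local convergence at infinite depth and width. Wang [10] proves convergence to a neighborhood of a stationary point for analytic activations.

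The closest work is that of Qin et al. [2], who analyze a complete residual block. Their Theorem 1 gives the contraction factor $1-\mu\alpha$, where $\mu$ is the learning rate and $\alpha$ is determined by the smallest singular values of the unembedding and initial feature matrices. That theorem is local: it assumes a bound on the initial loss and leaves initialization outside its scope. Moreover, an upper bound on the loss cannot show that training is slow without residual connections.

**Our contribution:** Theorem 1 is a global version of this result at any depth, with the width, learning rate and convergence rate bounded in terms of the data. Corollary 1 shows that its linear dependence on the number of tokens cannot be improved. Proposition 1 shows that residual connections preserve the separation of tokens, and Theorem 2 gives a doubly exponential lower bound on the training time without them. Proposition 2 verifies the data condition for arbitrary text. Our proofs use no result of [2].

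### A. Notation

Vectors are rows, except for the columns $w_j$ of $W_1$ and their generic copy $w$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The area spanned by two vectors is $|x\wedge y|=(\|x\|^2\|y\|^2-\langle x,y\rangle^2)^{1/2}$. The letter $c$ denotes a positive universal constant that may change between occurrences.

## II. Problem Setting

For an input $X^0=X\in\mathbb R^{M\times d}$, with $d\ge4$, and for $\ell=1,\dots,L$, let
$$Z^\ell=X^{\ell-1}+\mathrm{Attn}_\ell(\nu(X^{\ell-1})),\qquad X^\ell=Z^\ell+\mathrm{FFN}_\ell(\nu(Z^\ell)),\qquad F_\theta(X)=X^LW_U. \tag{1}$$
The components are as follows.

- **Self-Attention Mechanism.** There are $H$ heads, and
$$\mathrm{Attn}_\ell(X)=\sum_{h=1}^H\mathrm{softmax}\Big(\frac{XW_Q^{\ell,h}(W_K^{\ell,h})^\top X^\top}{\sqrt{d_{QK}}}\Big)XW_V^{\ell,h},$$
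where $W_Q^{\ell,h},W_K^{\ell,h}\in\mathbb R^{d\times d_{QK}}$ and $W_V^{\ell,h}\in\mathbb R^{d\times d}$. The row-wise softmax may be causally masked.
- **Feedforward Network.** We take $\mathrm{FFN}_\ell(Z)=\phi_\ell(ZW_1^\ell)W_2^\ell$, with $m_\ell$ hidden units. In the last block we write $\phi,W_1,W_2,m$.
- **Normalization.** The row-wise map $\nu$ is either the identity or the RMS normalization $x\mapsto x/\sqrt{\epsilon_0+\|x\|^2/d}$, with $0<\epsilon_0\le1$.
- **Unembedding Layer.** We have $W_U\in\mathbb R^{d\times N}$ with $N\le d$.

Given data $\{X_p,Y_p\}_{p=1}^P$, a *site* $a=(p,i)$ is a position in a sequence. Its input token is $x_a$ and its label is $y_a\in\mathbb R^N$. For a set $\mathcal I$ of $n\ge2$ supervised sites, the loss is
$$\Phi(\theta)=\frac12\sum_{a=(p,i)\in\mathcal I}\|F_\theta(X_p)(i,:)-y_a\|^2. \tag{2}$$
The model of [2] has $L=H=1$, no mask, no normalization and $n=MP$.

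The *trunk* $\omega\in\mathbb R^D$ consists of all weights other than $W_1,W_2,W_U$. We write $z_a(\omega)$ for the row of $Z^L$ at site $a$, and $u_a=\nu(z_a)$.

## III. Convergence Analysis

All weight matrices are trained by gradient descent (GD) with one learning rate:
$$\theta^{(t+1)}=\theta^{(t)}-\mu\nabla\Phi(\theta^{(t)}). \tag{3}$$

**Assumption 1 (Activations).** Each $\phi_\ell$ is $\beta$-Lipschitz, and its derivative is $\beta$-Lipschitz on each of $(-\infty,0)$ and $(0,\infty)$. Also $|\phi_L(0)|\le\beta$, and $\phi_\ell(0)=0$ for $\ell<L$.

We call $\phi_\ell$ *smooth* if its derivative is $\beta$-Lipschitz on $\mathbb R$. ReLU satisfies the assumption, and ELU, GELU and SiLU are smooth. At a kink, $\phi_\ell'(0)$ is any fixed value in $[-\beta,\beta]$. Gradients and Jacobians are those computed by backpropagation.

**Assumption 2 (Initialization).** The entries of $W_V^{\ell,h}$, $W_2^\ell$ and $W_1^L$ are independent centered Gaussians, with variances $\gamma_{V,\ell}^2/d$, $\gamma_{2,\ell}^2/m_\ell$ and $\gamma_1^2/d$ respectively, where $\gamma_1>0$. The other initial matrices are arbitrary and fixed, with $\varsigma:=\sigma_{\min}(W_U^{(0)})>0$.

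We call the numbers $\gamma$ *gains*. The fixed matrices may also be drawn independently and conditioned on, so LeCun and He initialization are included.

Let $c_a\in\mathbb R^{Hd}$ concatenate the initial attention averages at site $a$ in the first block, before multiplication by the value matrices.

**Assumption 3 (Data).** With $\xi_a=(x_a,\gamma_{V,1}c_a/\sqrt d)$,
$$\delta:=\min_{a\ne b}|\xi_a\wedge\xi_b|>0. \tag{4}$$

This holds if the input tokens are pairwise nonparallel. It also allows a token to recur in different contexts, as Section IV shows.

Fix a failure probability $\eta\in(0,1)$. Let $B\ge2$ be an upper bound on
$$L,\ H,\ M,\ d,\ d_{QK},\ \beta,\ \epsilon_0^{-1},\ \eta^{-1},\ \delta^{-1},\ \varsigma^{-1},\ \gamma_1^{-1},\ n^{1/(d-3)},\ \|X_p\|_F,\ \|y_a\|,$$
on all gains, and on the Frobenius norms of the fixed matrices. Note that $n^{1/(d-3)}\le e$ once $d\ge3+\log n$.

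Let $c_k(\sigma)$ be the $k$th coefficient of $x\mapsto\phi(\sigma x)$ in the orthonormal Hermite basis, and define
$$\lambda_\phi(\Lambda)=\min\Big\{1,\ \frac12\inf_{\Lambda^{-3}\le\sigma\le\Lambda^2}\ \sum_{k\ge2\Lambda^4\log(2n)}c_k(\sigma)^2\Big\}. \tag{5}$$
By Lemma 1, this is positive for every non-affine $\phi$. For ReLU and ELU it is at least $(\Lambda\log 2n)^{-c}$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $\phi$ is not affine. Put $s=1$ if $\phi_\ell$ is smooth and $m_\ell\le B$ for every $\ell<L$, which is automatic when $L=1$. Put $s=2$ otherwise.*

*There are universal constants $C_0,C_2$, and a constant $C_1$ depending only on $L$, with the following property. Let $\Lambda=B^{C_1}$, $\lambda=\lambda_\phi(\Lambda)$ and $\Gamma=\Lambda\log(3m)/\lambda$. If*
$$m\ge\Gamma^{C_2}n^s,\qquad 0<\mu\le\frac{\Gamma^{-C_2}}{nm}, \tag{6}$$
*then with probability at least $1-\eta$, for all $t\ge0$,*
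$$\Phi(\theta^{(t+1)})\le(1-\mu\alpha)\,\Phi(\theta^{(t)}),\qquad \alpha=\frac{\varsigma^2m\lambda}{16}. \tag{7}$$
*If $\nu$ is the RMS normalization, and the gains $\gamma_{V,\ell}$ for $\ell\ge2$ and $\gamma_{2,\ell}$ for $\ell<L$ are at most $B^{-C_0}$, then $C_1$ is universal as well.*

For the ReLU model of [2], width $n(B\log 2n)^c$ therefore suffices. At that width, $n(B\log 2n)^c\log(1/\epsilon)$ steps multiply the loss by at most $\epsilon$. The initial loss may be of order $n$. Under the last condition of the theorem, these bounds are also polynomial in the depth.

When $s=2$, the lower widths are unrestricted. For example, all blocks may have width $m$ if the lower ones use Glorot initialization, since then $\mathbb E\|W_1^\ell\|_F^2\le2d$.

The proof is in Appendices B and C. As in [2], [4], [5], we bound the gradient from below through $W_2$. We also use the path-length argument of [11] and count activation changes as in [3]. Two further estimates give linear width. First, the feature matrix is well conditioned simultaneously for all nearby trunks, so it need not stay close to its initial value. Second, the *sum* of the displacements of the hidden neurons stays bounded. A maximal inequality then limits the number of kinks they can cross.

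### A. Global Minimum

**Corollary 1.** *On the event of Theorem 1, the iterates converge to a point $\theta^\star$ with $\Phi(\theta^\star)=0$, and*
$$\|\theta^{(t)}-\theta^\star\|\le(1-\mu\alpha)^{t/2}\sqrt{8\Phi(\theta^{(0)})/\alpha}.$$
*Conversely, if the model can fit a set of label matrices of positive Lebesgue measure, then $m\ge(nN-dN-D)/(2d)$.*

The proof is in Appendix D. Suppose that $L$ is fixed, $s=1$, $\phi$ is ReLU or ELU, and $B$ is polylogarithmic in $n$. Then the sufficient and necessary widths agree up to a polylogarithmic factor.

### B. The Role of Residual Connections

Theorem 1 needs the inputs of the last feedforward layer to be separated. Residual connections provide this, whatever the branches compute.

**Proposition 1.** *Under Assumptions 2 and 3, for any depth, widths and gains, every pair $a\ne b$ satisfies*
$$\mathbb P\big(|z_a(\omega^{(0)})\wedge z_b(\omega^{(0)})|\le t\delta/2\big)\le t^{d-3},\qquad 0<t<1.$$

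Almost sure injectivity of random Transformers was proved in [16], [17], and residual attention is used to separate collinear tokens in [18]. Proposition 1 gives a quantitative bound that does not deteriorate with depth.

Without residual connections, attention can contract token differences cubically in every layer [14]. The resulting rank collapse causes gradients to vanish at initialization [15]. The next theorem shows that the collapse can persist during training.

**Theorem 2.** *Delete the two skip terms from (1). Use RMS normalization, no mask and all $n=MP$ sites, and let Assumption 1 hold. Let $B\ge2$ bound $H,M,d,\beta,\epsilon_0^{-1},\|y_a\|$, the ratio $\|W_1^{(0)}\|_F/\sqrt m$, and the Frobenius norms of all other initial matrices. Suppose that the labels in each sequence sum to zero, that $\sum_a\|y_a\|^2\ge n/B^2$, and that $W_2^{(0)}=0$ in the last block.*

*There is a universal $C$ such that, if all initial query and key matrices have norm at most $B^{-C}$ and $\mu\le B^{-C}/(nm)$, then*
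$$\Phi(\theta^{(t)})\ge\tfrac12\Phi(\theta^{(0)})\qquad\text{for all }t\le B^{-CL}\,2^{3^{L-1}/2}.$$

Both proofs are in Appendix E. Theorem 1 allows $\gamma_{2,L}=0$ and small queries and keys, and Theorem 2 allows small gains. So for the same data, initial weights and learning rate, the training time can be polynomial in $L$ with residual connections and doubly exponential without them.

## IV. Application to Token Sequences

Let the sequences be words $v_{p,1},\dots,v_{p,M}$ from a vocabulary of size $V$. Set $X_p(i,:)=e_{v_{p,i}}+\pi_i$, where the word and position embeddings are independent $\mathcal N(0,I_d)$ vectors. There are at most $VM$ different input tokens, so attention is needed to distinguish sites when $n>VM$.

We assume only that any two supervised sites differ in position or in some word visible to them. Sites that agree in both respects have the same output for all weights, so this condition is necessary for fitting arbitrary labels.

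**Proposition 2.** *Let one head of the first block have independent query and key entries $\mathcal N(0,\gamma_{QK}^2/d)$, with $0<\gamma_{QK}\le2$. There is a universal $C$ such that, if $d\ge C(M+\log(n/\eta))$, then with probability at least $1-\eta$,*
$$\delta\ge\min\{1,\gamma_{V,1}\}\Big(\frac{\gamma_{QK}\,\eta}{VMd}\Big)^C.$$

The proof is in Appendix F. That one suitably constructed attention layer separates contexts was shown in [19]. Here the layer is random.

Thus Theorem 1 applies to every such corpus under LeCun initialization. With $s=1$ and $\phi$ equal to ReLU or ELU, the required width is $n$ times a polynomial in $V$, $1/\eta$ and the other dimensions of the model, at each fixed depth. The number $n$ itself can be exponential in $M$.

## V. Conclusion

Gradient descent trains residual Transformers to zero loss from random initialization, with a last feedforward layer of nearly linear width. The analysis stays near the initial weights, and we have not optimized the exponents of $B$. Assumption 1 drops the monotonicity required in [2], but adds piecewise smoothness. We do not obtain linear width when the lower blocks have kinks, or polynomial dependence on depth at unit gains. Both questions are left open.

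## Appendix A. Gradient Derivations

Stack $z_a,u_a,y_a$ as the rows of $Z,U,Y$. Put
$$S=UW_1,\quad F=(\phi(S)W_2+Z)W_U,\quad E=F-Y,\quad r=\|E\|_F,\quad G=EW_U^\top .$$
Let $w_j$ be the columns of $W_1$ and $v_j$ the rows of $W_2$. Define the $d\times d$ matrices
$$T_j=U^\top\mathrm{diag}(\phi'(S_{:j}))\,G,\qquad Q_a=W_1\,\mathrm{diag}(\phi'(S_{a:}))\,W_2 .$$
Writing $\mathrm d$ for the differential, the chain rule gives
$$\begin{aligned}
&\nabla_{W_2}\Phi=\phi(S)^\top G,\qquad \nabla_{w_j}\Phi=T_jv_j^\top,\qquad \nabla_{W_U}\Phi=(\phi(S)W_2+Z)^\top E,\\
&\langle\nabla_\omega\Phi,\mathrm d\omega\rangle=\sum_a\langle G_{a:},\ \mathrm du_a\,Q_a+\mathrm dz_a\rangle .
\end{aligned} \tag{8}$$

## Appendix B. Detailed Version of Theorem 1

**Theorem 3.** *Fix $\omega^{(0)}$ and $\Lambda\ge B$. Suppose that the following hold on the ball $\mathcal B=\{\|\omega-\omega^{(0)}\|\le1/\Lambda\}$.*

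*(a) The maps $z_a$ and $u_a$ have norm, Lipschitz constant and Jacobian norm at most $\Lambda$. If $s=1$, they are differentiable with $\Lambda$-Lipschitz Jacobians, and $D\le\Lambda$.*

*(b) For $a\ne b$, $\mathrm{dist}(u_a,\mathrm{span}\,u_b)\ge1/\Lambda$.*

*Define $\lambda,\Gamma,\alpha$ from $\Lambda$ as in Theorem 1, and assume (6). Then with probability at least $1-\eta/2$ over $W_1^{(0)}$ and $W_2^{(0)}$, for all $t$, inequality (7) holds and*
$$\|\theta^{(t+1)}-\theta^{(t)}\|\le2(r_t-r_{t+1})/\sqrt\alpha,\qquad r_t=r(\theta^{(t)}). \tag{9}$$

**Proof.** Write $x\lesssim y$ for $x\le\Gamma^cy$, where $c$ is universal and independent of $C_2$. Put
$$\varepsilon=(n^s/m)^{1/3},\qquad \kappa=\mu nm,\qquad \tau_0=m^{-1/2}.$$
For large $C_2$, both $\varepsilon$ and $\kappa$ are smaller than any prescribed power of $1/\Gamma$. We also have $n\le n^s=\varepsilon^3m$, $\sqrt m\le\varepsilon m$ and $m\lesssim\alpha$.

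**Step I: Events at initialization.** Gaussian tail bounds give, with probability at least $1-\eta/4$,
$$\max_j\|w_j^{(0)}\|\lesssim1,\qquad \|W_2^{(0)}\|_F\lesssim1,\qquad r_0\lesssim\sqrt n. \tag{10}$$
For the last bound, condition on $W_1^{(0)}$. Each entry of $\phi(S)W_2^{(0)}$ is then Gaussian with variance $\lesssim1$.

Choose a $1/m$-net $\mathcal U$ inside $\{U(\omega):\omega\in\mathcal B\}$, for the norm $\max_a\|u_a\|$. If $s=1$, covering $\mathcal B$ gives $|\mathcal U|\le(3m)^D$. If $s=2$, covering the image directly gives $|\mathcal U|\le(3\Lambda m)^{nd}$. In both cases
$$\log(n|\mathcal U|/\eta)\lesssim n^{s-1}.$$

For $\hat U\in\mathcal U$, put $\hat S=\hat UW_1^{(0)}$. Let $K$ and $K'$ be its kernels from Lemma 1, so that $K\succeq\lambda I$ and $K'\preceq\Gamma^cK$. Let $\chi$ be its maximal function from Lemma 2, with $A=\varepsilon^{-2}$. We claim that, outside a further event of probability $\eta/4$, every $\hat U\in\mathcal U$ satisfies
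$$\phi(\hat S)\phi(\hat S)^\top\succeq\tfrac m2K, \tag{11}$$
$$\big(\phi'(\hat S)\phi'(\hat S)^\top\big)\circ\big(\hat U\hat U^\top\big)\preceq\Gamma^cmK, \tag{12}$$
$$\big\|\big(\mathbf 1\{|\hat S_{aj}|\le\tau_0\}\big)_{a,j}\big\|^2\lesssim\varepsilon m,\qquad \sum_j\chi(w_j^{(0)})\lesssim\varepsilon m, \tag{13}$$
$$\sum_a\|\hat Q_a\|^2\lesssim n^s,\qquad \hat Q_a:=W_1^{(0)}\mathrm{diag}(\phi'(\hat S_{a:}))W_2^{(0)}. \tag{14}$$

For (11), consider the independent vectors $K^{-1/2}\phi(\hat Uw_j^{(0)})\mathbf 1\{\|w_j^{(0)}\|\le\Gamma^{c'}\}$. Their squared norms are $\lesssim n$. By Cauchy–Schwarz, their second moment matrix differs from $I$ by $\lesssim n\,\mathbb P(\|w_j^{(0)}\|>\Gamma^{c'})^{1/2}$. Since $\log n\le\Gamma$, this difference is at most $1/10$ for a large universal $c'$. Now apply Lemma 3(i) and take a union bound, using (6).

The bounds (12) and (13) concern sums of $m$ independent positive semidefinite matrices or nonnegative scalars, each of norm $\lesssim n$. In (12) we first conjugate by $K^{-1/2}$. By Lemma 3(ii) and a union bound, each sum has norm $\lesssim m\|\text{mean}\|+n^s$. By Lemmas 1 and 2, the three means have norms $\lesssim1$, $\lesssim\tau_0+n\tau_0^2$ and $\lesssim\varepsilon$, respectively. This proves (12) and (13).

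Finally, given $W_1^{(0)}$ satisfying the first bound in (10), the entries of $\hat Q_a$ are Gaussian with variance $\lesssim1$. A union bound gives $\|\hat Q_a\|^2\lesssim n^{s-1}$, which proves (14).

**Step II: Bounds near the initial point.** Let $\rho=2r_0/\sqrt\alpha\lesssim\sqrt{n/m}$. For large $C_2$, we have $\rho\le1/(2\Lambda)$. Consider any $\theta$ such that
$$\|\theta-\theta^{(0)}\|\le\rho,\qquad \sum_j\|w_j-w_j^{(0)}\|\le1,\qquad r\le r_0. \tag{15}$$
Then $\|w_j\|$, $\|W_2\|_F$ and $\|W_U\|$ are $\lesssim1$. Also $\|Q_a\|\lesssim\sqrt m$ and $\sigma_{\min}(W_U)\ge\varsigma/2$.

Let $g=\nabla\Phi(\theta)$, $\theta^+=\theta-\mu g$ and $h=\mu\|g\|$. By (8), $\|g\|\lesssim\sqrt{nm}\,r$, so $h\lesssim\kappa\tau_0$. In particular $\omega^+\in\mathcal B$, and $|S^+_{aj}-S_{aj}|\lesssim h$.

Choose $\hat U\in\mathcal U$ within $1/m$ of $U$. The identity
$$S-\hat S=U(W_1-W_1^{(0)})+(U-\hat U)W_1^{(0)} \tag{16}$$
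gives $\|S-\hat S\|_F\lesssim\sqrt n$.

*Part I: Lower bound on the gradient.* By (11) and $K\succeq\lambda I$,
$$\|g\|\ge\|\phi(S)^\top G\|_F\ge\big(\sqrt{m/2}-\Gamma^c\sqrt n\big)\|K^{1/2}G\|_F\ge\frac{\sqrt m}2\|K^{1/2}G\|_F\ge\sqrt\alpha\,r. \tag{17}$$
The last step uses $\|G\|_F\ge\varsigma r/2$, which holds because $N\le d$.

*Part II: Changes of sign.* Put $\tau_j=2\Lambda\|w_j-w_j^{(0)}\|$ and
$$\Xi_{aj}=\mathbf 1\{|\hat S_{aj}|\le\max(\tau_0,\tau_j)\}.$$
By (16), both $S_{aj}$ and $S_{aj}^+$ differ from $\hat S_{aj}$ by at most $\tau_j/2+\Gamma^c(1/m+h)\le(\tau_j+\tau_0)/2$. So these three numbers have the same strict sign whenever $\Xi_{aj}=0$.

By the definition of $\chi$, the number of pairs $(a,j)$ with $|\hat S_{aj}|\le\tau_j$ is at most
$$\sum_j\big(\varepsilon^{-2}n\tau_j+\chi(w_j^{(0)})\big)\lesssim\varepsilon m,$$
where we used (13) and (15). The spectral norm is monotone on entrywise nonnegative matrices. Combining this count with the first bound in (13) therefore gives $\|\Xi\|\lesssim\sqrt{\varepsilon m}$.

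Let $\Psi=\phi'(S)-\phi'(\hat S)$. Assumption 1 gives $|\Psi_{aj}|\lesssim|S_{aj}-\hat S_{aj}|+\Xi_{aj}$. Hence, with absolute values taken entrywise,
$$\|\Xi\|+\big\||\Psi|\big\|\lesssim\sqrt{\varepsilon m}. \tag{18}$$

*Part III: Total speed of the neurons.* Let $\hat T_j=\hat U^\top\mathrm{diag}(\phi'(\hat S_{:j}))G$. By (12), $\sum_j\|\hat T_j\|_F^2\lesssim m\|K^{1/2}G\|_F^2$. Moreover,
$$T_j-\hat T_j=U^\top\mathrm{diag}(\Psi_{:j})G+(U-\hat U)^\top\mathrm{diag}(\phi'(\hat S_{:j}))G .$$
Entry $(k,l)$ of the first term is $\sum_a\Psi_{aj}U_{ak}G_{al}$. The squares of these entries, summed over $j,k,l$, total at most
$$\|\Psi\|^2\sum_a\|u_a\|^2\|G_{a:}\|^2\lesssim\varepsilon m\|G\|_F^2.$$
The corresponding sum for the second term is $\lesssim(n/m)\|G\|_F^2$. Thus $\sum_j\|T_j\|_F^2\lesssim\|g\|^2$ by (17). Cauchy–Schwarz now gives
$$\sum_j\|\nabla_{w_j}\Phi\|\le\Big(\sum_j\|T_j\|_F^2\Big)^{1/2}\|W_2\|_F\lesssim\|g\|. \tag{19}$$

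**Step III: Descent.** Let $\Delta$ denote the increment from $\theta$ to $\theta^+$, and let $\mathrm d$ denote the differential at $\theta$ applied to $-\mu g$. Put
$$e_U=\Delta U-\mathrm dU,\qquad e_Z=\Delta Z-\mathrm dZ,\qquad e_\phi=\Delta\phi(S)-\phi'(S)\circ\Delta S.$$
Expanding the products gives
$$\begin{aligned}
\Delta F-\mathrm dF={}&\big[(\phi'(S)\circ(e_UW_1))W_2+e_Z\big]W_U+e_\phi W_2W_U\\
&+\big[(\phi'(S)\circ(\Delta U\,\Delta W_1))W_2+\Delta\phi(S)\,\Delta W_2\big]W_U+\Delta(\phi(S)W_2+Z)\,\Delta W_U .
\end{aligned}$$
The increments of $\phi(S)$, of $\phi(S)W_2+Z$ and of $F$ have Frobenius norm $\lesssim\sqrt{nm}\,h$. The second line is therefore $\lesssim\sqrt{nm}\,h^2$ in that norm.

By Part II, $|(e_\phi)_{aj}|\lesssim h^2+h\Xi_{aj}$. So (18) gives $\|e_\phi W_2\|_F\lesssim\sqrt{nm}\,h^2+\sqrt{\varepsilon m}\,h$.

Row $a$ of the first bracket is $(e_U)_{a:}Q_a+(e_Z)_{a:}$. If $s=1$, the rows of $e_U$ and $e_Z$ have norm $\lesssim h^2$, so the bracket is $\lesssim\sqrt{nm}\,h^2$.

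If $s=2$, those rows have norm $\lesssim h$. With $D_a=\mathrm{diag}(\phi'(S_{a:}))$, write
$$Q_a=\hat Q_a+W_1^{(0)}\mathrm{diag}(\Psi_{a:})W_2^{(0)}+(W_1-W_1^{(0)})D_aW_2^{(0)}+W_1D_a(W_2-W_2^{(0)}).$$
The second term has norm $\lesssim\sum_j|\Psi_{aj}|\,\|v_j^{(0)}\|$, and the last two have norm $\lesssim\sqrt m\,\rho$. By (14), (18) and $n^2=\varepsilon^3m$,
$$\Big(\sum_a\|Q_a\|^2\Big)^{1/2}\lesssim n+\sqrt{\varepsilon m}+\sqrt{nm}\,\rho\lesssim\sqrt{\varepsilon m}.$$
So the bracket is $\lesssim\sqrt{\varepsilon m}\,h$.

In both cases, $\|\Delta F-\mathrm dF\|_F\lesssim\sqrt{nm}\,h^2+\sqrt{\varepsilon m}\,h$. Since $\langle E,\mathrm dF\rangle=-\mu\|g\|^2$ and $r\lesssim\sqrt n$,
$$\Delta\Phi+\mu\|g\|^2=\langle E,\Delta F-\mathrm dF\rangle+\tfrac12\|\Delta F\|_F^2\lesssim nm\,h^2+\sqrt{\varepsilon m}\,rh\lesssim(\kappa+\sqrt\varepsilon)\,\mu\|g\|^2 .$$
The last step uses (17). For large $C_2$, we conclude that
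$$\Phi(\theta^+)\le\Phi(\theta)-\frac\mu2\|g\|^2. \tag{20}$$

**Step IV: Induction.** The initial point satisfies (15). Suppose that $\theta^{(0)},\dots,\theta^{(t)}$ do. At each of these points, (17) and (20) give (7). They also give
$$2r(r-r^+)\ge r^2-(r^+)^2\ge\mu\|g\|^2\ge\sqrt\alpha\,rh .$$
This is (9) if $r>0$. If $r=0$, then $g=0$ and (9) is trivial.

Summing (9), the path up to $\theta^{(t+1)}$ has length at most $\rho$. By (19), $\sum_j\|w_j^{(t+1)}-w_j^{(0)}\|\lesssim\rho$, and so this sum is at most $1$ for large $C_2$. Hence $\theta^{(t+1)}$ satisfies (15). None of the constants depends on $t$. ∎

## Appendix C. Proof of Theorem 1

We verify the hypotheses of Theorem 3 with probability at least $1-\eta/2$.

*Condition (a).* For one sequence, the trunk consists of $2L-1$ sublayers
$$R_k=R_{k-1}+f_k(R_{k-1},\omega)V_k,\qquad R_0=X_p. \tag{21}$$
Here $V_k$ is either a matrix $W_2^\ell$ or the stacked value matrices of a block. By Markov's inequality, with probability at least $1-\eta/4$, every $\|V_k^{(0)}\|_F$ is at most $B^c$ times its gain.

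We work on the ball of radius $1$ about $\omega^{(0)}$, or of radius $B^{-C_0}$ for the last assertion of the theorem. Let $\bar v_k$ be the supremum of $\|V_k\|_F$ there. Since $\|f_k\|_F\le B^c\|R_{k-1}\|_F$, all states have norm at most $B^{cL}$. With RMS normalization, $\|f_k\|_F\le B^c$, so the states have norm at most $B^c$.

For states of this size, let $A\ge1$ bound the norm, Lipschitz constant and Jacobian of every $f_k$. If $s=1$, let it also bound the Lipschitz constants of the Jacobians. Each head or feedforward map is a composition of a bounded number of matrix products, softmaxes, normalizations and activations. Hence we may take $A\le B^{cL}$. With RMS normalization we may take $A\le B^c$, because $\nu$ and its first two derivatives are bounded by $B^c$. These Frobenius norm bounds do not involve $m_\ell$, since $\phi_\ell(0)=0$.

Let $p_k$ bound the Lipschitz constant and Jacobian of $R_k$ as a function of $\omega$. If $s=1$, let $q_k$ bound the Lipschitz constant of that Jacobian. By (21), we may take $p_0=q_0=0$ and
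$$\begin{aligned}
p_k&=(1+A\bar v_k)p_{k-1}+A(1+\bar v_k),\\
q_k&=(1+A\bar v_k)q_{k-1}+A\bar v_k(1+p_{k-1})^2+2A(1+p_{k-1}).
\end{aligned}$$
These numbers are bounded by a power of $B$ depending only on $L$. In the setting of the last assertion, a large $C_0$ ensures $A\bar v_k\le1/L$ for $k\ge2$. Then $\prod_{k\ge2}(1+A\bar v_k)\le e^2$, and the power is universal. Composing with $\nu$ gives bounds of the same form for $u_a$. If $s=1$, then $D\le B^c$.

*Condition (b).* Apply Proposition 1 with $t=(\eta/(2n^2))^{1/(d-3)}\ge B^{-4}$. With probability at least $1-\eta/4$, all pairs satisfy $|z_a\wedge z_b|\ge B^{-6}$ at $\omega^{(0)}$. By the bounds just proved, these areas remain at least $B^{-7}$ on $\mathcal B$ when $C_1$ is large enough.

We have $u_a=\varrho_az_a$ with $\varrho_a\ge(1+\|z_a\|^2)^{-1/2}$, and
$$\mathrm{dist}(u_a,\mathrm{span}\,u_b)=\varrho_a|z_a\wedge z_b|/\|z_b\|.$$
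This is at least $B^{-C_1}$ for large $C_1$. The trunk is independent of $W_1^{(0)}$ and $W_2^{(0)}$, so Theorem 3 applies conditionally on it. ∎

## Appendix D. Proof of Corollary 1

By (9), $\|\theta^{(t')}-\theta^{(t)}\|\le2r_t/\sqrt\alpha$ for all $t'>t$. By (7), $r_t^2\le2(1-\mu\alpha)^t\Phi(\theta^{(0)})$. The iterates are therefore Cauchy and satisfy the stated bound. Continuity gives $\Phi(\theta^\star)=0$.

For the converse, $\theta\mapsto F$ is a locally Lipschitz map from $\mathbb R^{D+2dm+dN}$ to $\mathbb R^{nN}$. Its image has measure zero if the first dimension is smaller than the second. ∎

## Appendix E. Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1.** Let $A_k$ be the area spanned by the initial states of sites $a$ and $b$ after sublayer $k$ of (21). The Gaussian matrix $V_k$ is independent of the earlier states and of the values of $f_k$. Lemma 4 therefore gives
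$$\mathbb E A_1^{3-d}\le(\delta/2)^{3-d},\qquad \mathbb E\big[A_k^{3-d}\mid V_1,\dots,V_{k-1}\big]\le A_{k-1}^{3-d}\quad(k\ge2).$$
Thus $\mathbb EA_{2L-1}^{3-d}\le(\delta/2)^{3-d}$. Markov's inequality completes the proof. ∎

**Proof of Theorem 2.** Suppose first that the weights other than $W_2$ are within $B^{-C}$ of their initial values. Call the largest distance between two rows of a matrix its *spread*.

We use the cubic contraction of [14] in the following form. For one head, put $A=W_QW_K^\top/\sqrt{d_{QK}}$. The map $q\mapsto\mathrm{softmax}(qAX^\top)X$ has differential $\mathrm dq\,A\Sigma$, where $\Sigma$ is the covariance of the rows of $X$ under the attention weights. If $X$ has spread $x$, then $\|\Sigma\|\le x^2$. So the attention averages have spread at most $\|A\|x^3$.

Let $\zeta_\ell$ be the largest spread of $\nu(Z^\ell)$ over the sequences. The row-wise maps between attention layers are $B^c$-Lipschitz, and $\|A\|\le4B^{-2C}$. Hence
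$$\zeta_1\le B^{c-2C},\qquad \zeta_{\ell+1}\le B^{c-2C}\zeta_\ell^3.$$
For large $C$, this gives $\zeta_L\le\zeta:=2^{-3^{L-1}}$.

The output is now $F=\phi(S)W_2W_U$, with $\|\phi(S)\|_F\le B^c\sqrt{nm}$. The labels are centered, so subtracting the first feature row of each sequence from all its rows leaves $\phi(S)^\top Y$ unchanged. It follows that $\|\phi(S)^\top Y\|_F\le B^cn\sqrt m\,\zeta$. The update of $W_2$ is
$$W_2^+=W_2-\mu\,\phi(S)^\top\phi(S)W_2W_UW_U^\top+\mu\,\phi(S)^\top YW_U^\top .$$
Its linear part is nonexpansive in Frobenius norm, because $\mu\|\phi(S)\|^2\|W_U\|^2\le1$. As long as the other weights stay in the ball, we get
$$\|W_2^{(t)}\|_F\le t\zeta/\sqrt m,\qquad \|F^{(t)}\|_F\le B^c\sqrt n\,t\zeta.$$

Each sublayer of the trunk has Jacobian norm at most $B^c$. So the Jacobian of $F$ with respect to the weights other than $W_2$ has norm at most $B^{cL}\sqrt{nm}\,\|W_2\|_F$. While $t\zeta\le1$, we have $r_t\le B^c\sqrt n$. These weights therefore move by at most $B^{cL}t^2\zeta$ in the first $t$ steps.

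For $t\le B^{-CL}\zeta^{-1/2}$ and large $C$, this distance is at most $B^{-C}$. By induction, the weights stay in the ball throughout that time. Moreover $\|F^{(t)}\|_F\le\|Y\|_F/4$, so $\Phi(\theta^{(t)})\ge\frac9{16}\Phi(\theta^{(0)})$. ∎

## Appendix F. Proof of Proposition 2

Two sequences involve at most $3M$ embedding vectors. A $k\times d$ standard Gaussian matrix with $k\le d$ has all singular values within $\sqrt k+t$ of $\sqrt d$, with probability at least $1-2e^{-t^2/2}$ [21, Cor. 5.35]. Hence, with probability at least $1-\eta/3$, the embedding vectors for every pair of supervised sites form a matrix with singular values in $[\sqrt d/2,2\sqrt d]$. Condition on such embeddings. Every input token then satisfies $\nu(x)=\varrho x$ with $1/3\le\varrho\le\sqrt2$.

Suppose that $a$ and $b$ differ in their own word or position. The coefficient vectors of $x_a$ and $x_b$ span an area of at least $\sqrt3$. So $|\xi_a\wedge\xi_b|\ge|x_a\wedge x_b|\ge\sqrt3\,d/4$.

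Otherwise $x_a=x_b=x$ at a common position $i$, and the sequences have different tokens $x_j,x_j'$ at some visible position $j$. In this case
$$|\xi_a\wedge\xi_b|\ge\gamma_{V,1}\|x\|\,\|c_a-c_b\|/\sqrt d .$$
Write the two averages of the chosen head as $\sum_kt_kx_k$ and $\sum_kt_k'x_k'$, absorbing the factors $\varrho$ into the coefficients. The coefficient of $\pi_k$ in their difference is $t_k-t_k'$. Hence $\|c_a-c_b\|\ge\frac12\sqrt d\max_k|t_k-t_k'|$. The softmax denominators cancel in
$$\Omega:=\log\frac{t_j}{t_i}-\log\frac{t'_j}{t'_i}=\frac{\nu(x)W_QW_K^\top(\nu(x_j)-\nu(x_j'))^\top}{\sqrt{d_{QK}}}+\log\frac{\varrho_j}{\varrho_j'} .$$

Both $\nu(x)$ and $\nu(x_j)-\nu(x_j')$ have norm of order $\sqrt d$. The first term on the right is therefore distributed as $\sigma Rg$. Here $\sigma$ is of order $\gamma_{QK}^2$, $d_{QK}R^2$ is chi-square with $d_{QK}$ degrees of freedom, and $g$ is an independent standard normal. Since $\mathbb P(R\le t)\le ct$, we obtain $\mathbb P(|\Omega|\le\gamma_{QK}^2t^2)\le ct$.

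The variable $\Omega$ depends only on two positions and three words. A union bound over at most $V^3M^2$ choices gives $|\Omega|\ge(\gamma_{QK}\eta/(VMd))^c$ for all of them, with probability at least $1-\eta/3$.

There are at most $(VM)^2$ different logits, and each has an exponential tail with universal constants. With probability at least $1-\eta/3$, all are at most $c\log(VMd/\eta)$ in absolute value. Then $t_k,t_k'\ge(\eta/(VMd))^c$ at every visible position. The inequality
$$|\Omega|\le\frac{2\max_k|t_k-t_k'|}{\min\{t_i,t_j,t_i',t_j'\}}$$
completes the proof. ∎

## Appendix G. Technical Tools Used in the Proofs

In Lemmas 1 and 2, the rows of $U\in\mathbb R^{n\times d}$ satisfy $\|u_a\|\le\Lambda$ and $\mathrm{dist}(u_a,\mathrm{span}\,u_b)\ge1/\Lambda$ for $a\ne b$, where $\Lambda\ge2$. The vector $w$ is $\mathcal N(0,\gamma^2I_d)$ with $\Lambda^{-2}\le\gamma\le\Lambda$.

The first lemma uses the Hermite method of [4], [12]. For ReLU, a lower bound with logarithmic dependence on $n$ appears in [13].

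**Lemma 1.** *Let $K=\mathbb E\,\phi(Uw)\phi(Uw)^\top$, $K'=\mathbb E[\phi'(Uw)\phi'(Uw)^\top]\circ(UU^\top)$ and $k_0=2\Lambda^4\log(2n)$. Then*
$$K\succeq\lambda_\phi(\Lambda)I,\qquad K'\preceq\gamma^{-2}k_0K+\tfrac32\beta^2\Lambda^2I .$$
*Moreover, $\lambda_\phi(\Lambda)>0$ for non-affine $\phi$, and $\lambda_\phi(\Lambda)\ge(\Lambda\log 2n)^{-c}$ for ReLU and ELU.*

**Proof.** Let $\Theta$ be the Gram matrix of the vectors $u_a/\|u_a\|$, and let $D_k=\mathrm{diag}(c_k(\gamma\|u_a\|))$. Hermite expansion gives
$$K=\sum_kD_k\Theta^{\circ k}D_k,\qquad \gamma^2K'=\sum_kk\,D_k\Theta^{\circ k}D_k,$$
and all terms are positive semidefinite. For $a\ne b$, we have $\Theta_{ab}^2\le1-\Lambda^{-4}$. So for $k\ge k_0$, the off-diagonal entries of $\Theta^{\circ k}$ are at most $1/(2n)$ in absolute value, and $\frac12I\preceq\Theta^{\circ k}\preceq\frac32I$. Both inequalities follow by splitting the sums at $k_0$ and using $\sum_kk\,c_k(\sigma)^2\le\sigma^2\beta^2$.

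The tail in (5) is continuous in $\sigma$. It vanishes only if $\phi$ is a polynomial, and a Lipschitz polynomial is affine.

For the examples, let $f(x)=\phi(\sigma x)$. Gaussian integration by parts gives $c_{j+2}(\sigma)=\mathbb E[f''\,\mathrm{He}_j]/\sqrt{(j+2)!}$, with $f''$ taken as a distribution. For even $j\ge2$,
$$|\mathrm{He}_j(0)|=(j-1)!!\ge c\sqrt{j!}\,j^{-1/4}.$$
For ReLU, this gives $|c_{j+2}|\ge c\sigma j^{-5/4}$. For ELU, $f''=\sigma^2e^{\sigma x}\mathbf 1\{x<0\}$. The numbers $I_j=\mathbb E[e^{\sigma x}\mathbf 1\{x<0\}\mathrm{He}_j(x)]$ satisfy $I_{j+1}=\sigma I_j-\mathrm{He}_j(0)/\sqrt{2\pi}$. Hence $|c_{j+3}|+\sigma|c_{j+2}|\ge c\sigma^2j^{-7/4}$ for even $j\ge2$. In both cases, take the first even $j\ge k_0$. ∎

**Lemma 2.** *Let $J=5\Lambda^3$ and $n_w(\tau)=\#\{a:|u_aw|\le\tau\}$. Each event $|u_aw|\le\tau$ has probability at most $J\tau$, and two such events with different indices hold together with probability at most $(J\tau)^2$. For $A\ge2J^6$, the function*
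$$\chi(w)=\sup_{\tau\ge0}\big(n_w(\tau)-An\tau\big)$$
*takes values in $[0,n]$ and satisfies $\mathbb E\chi\le5J^6A^{-1/2}$.*

**Proof.** Suppose that $u_a$ is at distance at least $1/(4\Lambda)$ from a subspace $\mathcal V$. Given the projection of $w$ on $\mathcal V$, the variable $u_aw$ is Gaussian with standard deviation at least $1/(4\Lambda^3)$. So $|u_aw|\le\tau$ has conditional probability at most $J\tau$. This proves the first two claims.

Now let $\mathcal V$ be spanned by $k$ of the rows. The rows within $1/(4\Lambda)$ of $\mathcal V$ have $1/(2\Lambda)$-separated projections on it. By comparing volumes, there are at most $(1+4\Lambda^2)^k\le J^k$ of them. Expanding the moments one index at a time gives
$$\mathbb E\,n_w(\tau)^{k+1}\le Jn\tau\,(Jn\tau+J^k)^k .$$

We split the supremum according to the size of $n\tau$, and use $(x-y)_+\le x^{k+1}/y^k$.

- The range $n\tau\le A^{-1/2}$ contributes at most $JA^{-1/2}$ to $\mathbb E\chi$.
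- The range $A^{-1/2}\le n\tau\le1$ contributes at most $\mathbb E\,n_w(1/n)^2/A^{1/2}\le2J^2A^{-1/2}$.
- For $k\ge1$, the range $J^{k-1}\le n\tau\le J^k$ contributes at most
$$\frac{\mathbb E\,n_w(J^k/n)^{k+1}}{(AJ^{k-1})^k}\le\frac{J^{(k+1)(k+2)}}{A^kJ^{k(k-1)}}\le\Big(\frac{J^6}A\Big)^k .$$

Summing these contributions proves the lemma. ∎

**Lemma 3** (Matrix Chernoff bounds, from [20, Thm. 1.1]). *Let $A_1,\dots,A_m$ be i.i.d. positive semidefinite matrices of order at most $n$ and norm at most $R$.*

*(i) If $\mathbb EA_1\succeq0.9I$, then $\sum_jA_j\succeq\frac m2I$ with probability at least $1-ne^{-m/(14R)}$.*

*(ii) If $x\ge6m\|\mathbb EA_1\|$, then $\mathbb P(\|\sum_jA_j\|\ge x)\le n2^{-x/R}$.*

**Lemma 4.** *Let $d\ge4$, $x_1,x_2\in\mathbb R^d$ and $b_1,b_2\in\mathbb R^l$. Let $W$ be an $l\times d$ standard Gaussian matrix, and put $z_i=x_i+b_iW$. Then*
$$\mathbb E|z_1\wedge z_2|^{3-d}\le\max\Big\{|x_1\wedge x_2|,\ \tfrac12|(x_1,b_1)\wedge(x_2,b_2)|\Big\}^{3-d}.$$

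**Proof.** In $\mathbb R^k$ with $k\ge3$, Newton's shell theorem says that the average of $\|y+x\|^{2-k}$ over $\|x\|=R$ equals $\max(\|y\|,R)^{2-k}$. A standard Gaussian vector $g$ satisfies $\mathbb E\|g\|^{2-k}=\big(\int_0^\infty R^{k-1}e^{-R^2/2}\,\mathrm dR\big)^{-1}\le1$. Together with Jensen's inequality, these facts give
$$\mathbb E\|y+\sigma g\|^{-q}\le\max(\|y\|,\sigma)^{-q},\qquad 0<q\le k-2. \tag{22}$$

Applying one $2\times2$ rotation to each of the pairs leaves all areas unchanged. So we may assume that $b_1\perp b_2$. Then $z_i=x_i+\sigma_ig_i$, where $\sigma_i=\|b_i\|$ and $g_1,g_2$ are independent standard Gaussian vectors.

Put $q=d-3$. Applying (22) in the hyperplane orthogonal to $z_2$ gives
$$\mathbb E_{g_1}|z_1\wedge z_2|^{-q}\le\min\big\{|x_1\wedge z_2|^{-q},\ (\sigma_1\|z_2\|)^{-q}\big\}.$$
Apply (22) to each of the two terms, in $x_1^\perp$ and in $\mathbb R^d$ respectively. This yields
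$$\mathbb E|z_1\wedge z_2|^{-q}\le\max\big\{|x_1\wedge x_2|,\ \sigma_2\|x_1\|,\ \sigma_1\|x_2\|,\ \sigma_1\sigma_2\big\}^{-q}.$$
The squares of these four numbers sum to $|(x_1,b_1)\wedge(x_2,b_2)|^2$. ∎
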